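# SPARSE INEQUALITIES NEARLY DESCRIBE THE STACKER CRANE AND DIRECTED GENERAL ROUTING POLYHEDRA OF PLANAR TWO-WAY NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how closely small inequalities describe the polyhedra of the Directed General Routing Problem (DGRP) and the Stacker Crane Problem (SCP). Consider a planar network whose edges can be traversed in both directions and whose required arcs run along edges. We prove that for every $\varepsilon>0$ there is an $r$, independent of the network, such that any point satisfying the symmetry equations and all valid inequalities on at most $r$ edges enters the polyhedron when $\varepsilon$ is added to each coordinate.

Two consequences follow for the DGRP on planar digraphs in which every arc has a return path costing at most a fixed multiple of the arc. Configuration inequalities with boundedly many nodes, written on the complete graph of required vertices, bound the optimal tour cost within a factor $1-\varepsilon$, and there is a randomized polynomial-time approximation scheme. Both results cover the Asymmetric Traveling Salesman Problem on such digraphs. They also hold for the SCP on planar mixed graphs, and on unit grids with required arcs of bounded length, if no required arc costs less than the distance between its ends.

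**Key Words:** Directed General Routing Problem, Stacker Crane Problem, configuration inequalities, planar graphs, approximation scheme.

## 1 Introduction

The Directed General Routing Problem (DGRP) asks for a cheapest closed walk in a directed graph that traverses some given arcs and visits some given vertices. When only vertices are required, it is the Asymmetric Traveling Salesman Problem (ATSP). When the required arcs are loaded movements and the empty movements have symmetric costs, it is the Stacker Crane Problem (SCP), which Frederickson, Hecht, and Kim [10] approximated within a factor 9/5.

The polyhedral approach to these problems relies on configuration inequalities (Naddef and Rinaldi [16], Corberán, Romero, and Sanchis [6]), which are found on a shrunk graph and then lifted. Ávila, Corberán, Plana, and Sanchis [2] gave several such families for the DGRP and the SCP. The root gaps they report are below 1%, both on networks resembling street maps and on grids with short required arcs. Since the problems are NP-hard, a usable complete description is not to be expected. One can ask instead whether shrunk graphs of bounded size give a nearly complete one, however large the network is.

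Related work concerns mainly the symmetric Traveling Salesman Problem (TSP). Small shrunk graphs underlie the separation algorithms of Carr [5] and the local cuts of Applegate et al. [1]. Goemans [11] computed the worst-case strength of many classes of inequalities, and Pegden and Sevekari [19] showed that combs of bounded size leave a constant-factor gap on random Euclidean instances. Dey, Molinaro, and Wang [7] studied the approximation of general polytopes by sparse inequalities.

As for algorithms, Klein [14], [15] gave approximation schemes for the symmetric TSP on planar graphs, and Oveis Gharan and Saberi [18] gave a constant factor for the planar ATSP. Klein's method contracts a cheap set of edges, solves the remaining instance, and repairs the solution with at most two copies of each contracted edge. This repair fails once directions matter, because the solution may send an arbitrarily large net flow through the contracted edges. To our knowledge, no approximation scheme was known for the SCP on general planar graphs, or for the planar ATSP even with bounded asymmetry.

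In this paper we answer the question above for planar two-way networks whose required arcs run along edges. Inequalities on a bounded number of edges describe the polyhedron to within $\varepsilon$ in every coordinate. The statement does not involve costs, and it allows non-required vertices and any number of parallel required arcs. The main tool is a way of mixing two tours in alternating bands, which brings net flows close to their mean while preserving connectivity.

Section 2 fixes the notation, and Section 3 proves the polyhedral result. Section 4 derives lower bounds and an approximation scheme for planar instances with bounded asymmetry and for grids with short required arcs.

## 2 Problems definition and notation

An instance consists of a mixed graph $G=(V,E,A)$ with $(V,E)$ connected, a set $E_R\subseteq E$ of required edges, and a nonempty set $V_R$ of required vertices. All arcs in $A$ are required, and $V_R$ contains the ends of all required arcs and edges. Parallel arcs and edges are allowed. Each edge $e$ has two *darts* $d$ and $\bar d$, one per direction. For a vector $x$ indexed by the darts, let
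$$|x|_e=x_d+x_{\bar d},\qquad N_d(x)=x_d-x_{\bar d},\qquad |N_e(x)|=|N_d(x)|.$$
We call $N_d(x)$ the *net flow*, and say that $x$ *uses* $e$ if $|x|_e>0$. A *semitour* is a nonnegative integer vector such that
$$x(\delta^+(v))-x(\delta^-(v))=d_A^-(v)-d_A^+(v),\qquad \forall v\in V, \tag{1}$$
$$|x|_e\ge 1,\qquad \forall e\in E_R, \tag{2}$$
$$\text{the arcs in } A \text{ and the used edges connect all vertices of } V_R. \tag{3}$$
Let $P(G)$ be the convex hull of the semitours. For $E_R=\emptyset$, this is the polyhedron of the SCP, and of the DGRP on a two-way network, studied in [2]. For $a\ge0$, let $\tau(a)$ be the minimum of $a\cdot x$ over the semitours. Random semitours will always take finitely many values.

Given $Z\subseteq E$, the instance $G/Z$ is obtained by contracting $Z$, a new vertex being required if it contains a required vertex. We use two elementary facts.

**(F1)** If $y$ satisfies (1) and $y\ge x$ for some $x\in P(G)$, then $y\in P(G)$. Indeed, $y-x$ is a convex combination of nonnegative integer circulations.

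**(F2)** A semitour of $G$ restricts to a semitour of $G/Z$. Conversely, a semitour of $G/Z$ extends to a semitour of $G$ that uses every edge of $Z$.

The *relaxation of order $r$* is
$$P_r(G)=\{x\ge0 \text{ satisfying (1)}:\ x|_F\in P(G/(E\setminus F))\ \text{ for all } F\subseteq E,\ |F|\le r\}.$$

**Note 1** There are finitely many minimal semitours. By (F1), a vector satisfying (1) therefore belongs to $P(G)$ if and only if $a\cdot x\ge\tau(a)$ for all $a\ge0$. By (F2), $P_r(G)$ is defined by (1) and the valid inequalities involving at most $r$ edges, and those of the form $a\cdot x\ge\tau(a)$ with $a\ge 0$ suffice.

We give each required arc a *route*, a path in $(V,E)$ joining its ends. Arcs with the same two ends share their route. A route is *long* if it has at least two edges. The instance is *planar* if $(V,E)$ is planar and no route is long. More generally, it is *$b$-local* if

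- $(V,E)$ is planar,
- every long route has at most $b$ edges, and
- every vertex of a long route has degree at most $b$ in $(V,E)$ and lies on at most $b$ long routes.

For a long route $Q$, let $\partial Q$ be the set of edges incident with its inner vertices, and put
$$\nu_e(x)=\sum_{\text{long } Q\ni e}\ \sum_{e'\in\partial Q}|x|_{e'} .$$
This sum has at most $b^3$ terms, and it is empty in a planar instance.

The *link graph* $\Gamma$ consists of $(V,E)$ and one *chord* joining the ends of each long route. Edges and chords are called *links*. Each required arc belongs to one link, namely its chord or the single edge of its route. A *bond* is a minimal nonempty cut.

## 3 The polyhedron

**Theorem 1** *For every $\varepsilon>0$ there is an $r$ such that, for every planar instance $G$,*
$$x\in P_r(G)\quad\Longrightarrow\quad x+\varepsilon\mathbf 1\in P(G).$$

We prove it in the following more general form, which is needed for grids.

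**Theorem 2** *For every $b$ and $\varepsilon>0$ there is an $r$ with this property. If $G$ is $b$-local and $x\in P_r(G)$, then adding $\varepsilon(1+\nu_e(x))$ to both darts of every edge $e$ gives a point of $P(G)$.*

We first contract a few edges so that all bonds become small. We then show that sparse inequalities suffice for the contracted instance. Finally, we undo the contraction by mixing semitours.

### Contraction to small bonds

An *elimination forest* of a graph is a rooted forest on its nodes in which, of any two adjacent nodes of the graph, one is an ancestor of the other. Dvořák and Sereni [8, Corollary 32], extending the method of Baker [3], proved the following. For every $p>0$ there is a $t$ such that every planar graph has a random node set $D$, containing each node with probability at most $p$, whose deletion leaves a graph with an elimination forest of height at most $t$.

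**Lemma 1** *For every $b$ and $\eta>0$ there is a $\beta$ such that every $b$-local instance has a random set $Z\subseteq E$, containing each edge with probability at most $\eta$, for which all bonds of $\Gamma/Z$ have at most $\beta$ links.*

**Proof:** Embed $(V,E)$ in the plane. Let $J$ be the planar graph whose nodes are the vertices, edges and faces, each edge being adjacent to its ends and its faces. Choose $D$ in $J$ with $p=\eta/(3+2b^2)$. A long route is *hit* if one of its edges or inner vertices is in $D$. Let $Z$ consist of the edges in $D$, the edges of the faces in $D$, and the edges of the hit routes. Each edge is in $Z$ with probability at most $\eta$.

Take one coordinate for each face outside $D$ and one for each long route that is not hit, and work modulo 2. To an edge outside $Z$ assign the sum of the unit vectors of its two faces and of the long routes containing it. To the chord of a route that is not hit assign the unit vector of that route.

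The face boundaries and the cycles formed by a long route and its chord generate the cycle space of $\Gamma$. Hence a set of these links is a cut exactly when its vectors sum to zero. A bond of $\Gamma/Z$ is a bond of $\Gamma$ avoiding $Z$, so it also avoids the chords of the hit routes. It is thus a minimal nonempty family with sum zero.

Associate with each coordinate a connected set in $J-D$. For a face, take the face and its edges outside $D$. For a route, take its edges and inner vertices. Each set has a node that is an ancestor of all its nodes in the elimination forest, and we place the coordinate there. A node receives at most $b+2$ coordinates. Replacing each node by a path of its coordinates gives a forest on the coordinates, of height at most $(b+2)t$. The support of each vector lies on a path from a root, since all the coordinates of an edge $e$ were placed at ancestors of $e$.

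We claim that, for such a forest of height $h$, a minimal family with sum zero has at most $2^h$ members. This is a version modulo 2 of a known bound for matrices of small treedepth [9]. It is clear for $h=0$. For $h>0$, minimality puts all the supports in one tree. Ignore its root coordinate and split the family into minimal families with sum zero in the other coordinates. Each has at most $2^{h-1}$ members. One of them, or the union of two, also sums to zero at the root, so there are at most two. Take $\beta=2^{(b+2)t}$. ♦

### Instances with small bonds

The next lemma does not use planarity. We apply it to contracted instances, with the contracted link graph.

**Lemma 2** *For every integer $\beta\ge1$ and every $\eta>0$ there is an $r$ with this property. Suppose that every bond of $\Gamma$ has at most $\beta$ links, and that the numbers of required arcs crossing it in the two directions differ by at most $\beta$. Then $x+\eta\mathbf 1\in P(G)$ for all $x\in P_r(G)$.*

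**Proof:** For a block $B$ of $\Gamma$, let $G_B$ be obtained by contracting all edges outside $B$. A vector is a semitour of $G$ if and only if it restricts to a semitour of each $G_B$. To check (3), note that two required vertices are joined by a sequence of blocks, each entered and left at the images of these two vertices. Thus $P(G)$ is the product of the $P(G_B)$, and we may assume that $\Gamma$ is one block. The case of a single link, including a loop, is trivial.

*Step 1. Minimal semitours have entries at most $2\beta$.* Let $y$ be minimal and have an entry at least 2 on a dart from $u$ to $v$. Let $S$ be the set reachable from $v$ along darts with entries at least 2. Then $u\notin S$, since otherwise we could subtract a cycle without changing the support. Let $S'$ be the component of $\Gamma-S$ containing $u$. Its boundary is a bond, and every dart entering $S'$ comes from $S$ and has entry at most 1. By (1), the darts leaving $S'$ carry at most $2\beta$ in total.

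*Step 2. A decomposition of bounded height.* Choose a required vertex $s$ and a link $st$, and regard $\Gamma$ as a network with terminals $s,t$. We use the standard decomposition of a 2-connected graph [20]. Every network other than a single link arises by substituting two-terminal networks, its *children*, for the edges of a *skeleton*. The skeleton is a path, a bundle of at least two parallel edges, or a graph that becomes simple and 3-connected when its terminals are joined. In the first case the network is called *series*, and its children are not series.

A bundle has at most $\beta$ edges. In the third case, the 3-connected graph is a minor of $\Gamma$, so its bonds have at most $\beta$ edges. Every sufficiently large 3-connected graph has a minor that is a wheel with $\beta+1$ spokes or $K_{3,\beta+1}$ [17]. Hence these skeletons have size bounded in terms of $\beta$.

Define the *width* of a network as the largest size of a minimal cut between its terminals. The width of $\Gamma$ is at most $\beta$, and no child is wider than its parent. In a skeleton that is not a path, every edge lies in a minimal terminal cut with at least two edges, so the children are strictly narrower. The decomposition therefore has height at most $2\beta$, where single links have height 0.

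*Step 3. Signatures.* Call a vector $y$ on the darts of a network *admissible* if

- its entries lie in $\{0,\dots,2\beta\}$ and it uses the required edges,
- it satisfies (1) at the inner vertices, and
- the used edges and required arcs of the network connect each required inner vertex to a terminal.

Call $y$ *joined* if they connect the two terminals. Its *flow* $f$ is the net outflow at the first terminal, counting required arcs. If $y$ is not joined, then $f=0$. Computing $f$ across a minimal terminal cut shows that it has at most $4\beta^2+1$ possible values.

The *signature* of $y$ records $f$, whether $y$ is joined, and which terminals are connected to a required inner vertex. The restriction of $y$ to a child, or to an interval of consecutive children of a series network, is admissible. Replacing it by an admissible vector with the same signature preserves the admissibility and the signature of $y$.

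*Step 4. Sampling the costs.* Fix costs $c\ge0$, give each edge the weight $w_e=c_d+c_{\bar d}$, and put $\gamma=\eta/(2\beta(4\beta+1))$ and $\gamma'=(4\beta+1)\gamma$. We prove the following for a suitable $m=m(\beta,\gamma)$.

> For each network $Y$ of height $h$ there is a random vector $a\ge0$, with mean $c|_Y$ and supported on at most $m^h$ edges, such that in every outcome each admissible $y$ can be replaced by an admissible $y'$ with the same signature and
> $$c\cdot y'\le a\cdot y+h\gamma' w(Y). \tag{4}$$

For a single link, or if $w(Y)=0$, take $a=c$. If $Y$ is not series, put together the vectors of its boundedly many children.

Suppose $Y$ is series, with children $Y_i$ of weights $w_i$. Divide them greedily into at most $2/\gamma+1$ intervals, each of which is a single child or has weight at most $\gamma w(Y)$. On an interval with one child $Y_i$, use its vector $a_i$.

In the other intervals, let $g_i(f)$ be the least cost of a joined admissible vector on $Y_i$ with flow $f$. It is either infinite or at most $2\beta w_i$. Within each interval, group the children of positive weight according to the list of values $\lfloor g_i(f)/(\gamma w_i)\rfloor$, where $f$ runs over the possible flows of $Y$. The number of groups is bounded in terms of $\beta$ and $\gamma$. From a group of total weight $W$, choose one child $Y_i$ with probability $w_i/W$ and give it the vector $(W/w_i)a_i$. All remaining children receive zero. The resulting $a$ has the stated mean and support.

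Let $y$ be admissible. All children carry the same flow $f$. Intervals with one child are handled by induction, and each other interval falls under one of three cases.

(i) All its children are joined. Replace each by a cheapest joined admissible vector with flow $f$, which has the same signature. For a group with chosen child $Y_i$, the new cost is
$$\sum_j g_j(f)\le W\Big(\frac{g_i(f)}{w_i}+\gamma\Big)\le \frac{W}{w_i}\,a_i\cdot y+\big((h-1)\gamma'+\gamma\big)W .$$

(ii) Some child is not joined, and the interval has no required inner vertex. Then it contains no required arc or edge, and we replace $y$ by zero on it.

(iii) Some child is not joined, and the interval has a required inner vertex. Keep $y$, at a cost of at most $2\beta\gamma w(Y)$. There are at most two such intervals, since among three the required vertex of the middle one would be cut off from both terminals.

The total error is at most $((h-1)\gamma'+\gamma+4\beta\gamma)w(Y)$, which proves (4).

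*Step 5. Conclusion.* Let $r=m^{2\beta}$ and apply Step 4 to $\Gamma$. A minimal semitour attaining $\tau(a)$ is admissible, by Step 1. Since $s$ is required, any admissible vector with the same signature is again a semitour. For $x\in P_r(G)$ we obtain
$$\tau(c)\le\tau(a)+\eta\,w(E)\le a\cdot x+\eta\,w(E).$$
Taking expectations gives $\tau(c)\le c\cdot(x+\eta\mathbf 1)$. As $c\ge0$ was arbitrary, Note 1 completes the proof. ♦

### Mixing semitours

Semitours of $G/Z$ may need very large flows on $Z$ when extended to $G$, even if these flows cancel on average. The next lemma removes the fluctuations. It uses the representation of planar circulations by face potentials (see [13]), and the alternating bands resemble the laminates of the calculus of variations.

Given $Z\subseteq E$, call a long route $Q$ *free* if $\partial Q\cap Z=\emptyset$. Let $Z^+$ consist of $Z$ and the edges of the long routes that are not free. In a planar instance, $Z^+=Z$.

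**Lemma 3** *Let $G$ be $b$-local, let $K\ge2$ be an integer, and let $X$ be a random semitour that always uses all edges of $Z^+$. There is a random semitour $X^*$ that also uses them and satisfies, for each dart $d$ of each edge $e$,*
$$\mathbb E N_d(X^*)=\mathbb E N_d(X),\qquad \operatorname{Var}N_d(X^*)\le4K^2,$$
$$\mathbb E X^*_d\le \mathbb E X_d+\frac{18}{K}+\frac{12}{K}\sum_{\text{free }Q\ni e}\ \sum_{e'\in\partial Q}\mathbb E|N_{e'}(X)| .$$

**Proof:** Embed $(V,E)$ in the plane. Every circulation has a unique *potential* on the faces, zero on the outer face, such that its net flow on each dart is the potential on the left minus that on the right. Integer circulations have integer potentials.

*One mixing step.* Fix an integer $k\ge2$. Let $X_0,X_1$ be independent copies of $X$, and let $g$ be the potential of $N(X_1)-N(X_0)$. Let $\chi:\mathbb Z\to\{0,1\}$ consist of alternating runs of $k$ zeros and $k$ ones, with an independent uniform shift. Define $h:\mathbb Z\to\mathbb Z$ by $h(0)=0$ and $h(n+1)-h(n)=\chi(n)$. Then
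$$\mathbb E\,h(n)=n/2,\qquad |h(n)-n/2|\le k/2. \tag{5}$$
Let $N'$ be $N(X_0)$ plus the circulation with potential $h\circ g$.

The *phase* of a face $\varphi$ is $\chi(g(\varphi))$. Consider an edge whose two faces have potentials $n_1\le n_2$, and put $\Delta=n_2-n_1$. The edge is *pure* if $\chi$ is constant on $[n_1,n_2]$, in which case it takes the common phase of its faces. Otherwise it is *split*. Given $X_0,X_1$, it is split with probability at most $\Delta/k$. Define $X'$ as follows.

- On a pure edge of phase $i$, copy $X_i$.
- On a split edge, take the smallest nonzero vector in $\mathbb Z_+^2$ with net flow $N'$. This is $(1,1)$ if $N'=0$.
- Finally, for each free route $Q$ such that $\partial Q$ contains a split edge, add one unit in both directions along $Q$.

The net flow of $X'$ is $N'$, so (1) holds. The edges of $E_R$ and $Z^+$ remain used.

*Connectivity.* Suppose that a component $S$ of the required arcs and the edges used by $X'$ separates two required vertices. The edges of $\delta(S)$ are unused, hence pure. Let $F_i$ be those of phase $i$. The boundary of a face meets $\delta(S)$ an even number of times, always in edges with the phase of that face. Therefore each $F_i$ is itself a cut $\delta(S_i)$ of $(V,E)$, and $S$ is $S_0\triangle S_1$ or its complement. So $S_i$ separates the two required vertices for some $i$.

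No required arc crosses $S_i$. To see this, note that its route meets $\delta(S)$ an even number of times. If the route is a single edge, or is entirely used, it avoids $\delta(S)$. Otherwise it is a free route $Q$ and all edges of $\partial Q$ are pure. Consecutive edges around a vertex share a face, so all edges of $Q$ have the same phase, and $Q$ meets $F_i$ an even number of times.

Since $X_i$ does not use $F_i$, this contradicts (3) for $X_i$. Hence $X'$ is a semitour.

*Expected entries.* Fix $X_0,X_1$ and an edge $e$. Put $j=h(n_2)-h(n_1)$ and $\lambda=j/\Delta$, with $\lambda=\chi(n_1)$ if $\Delta=0$. Then $\lambda\in[0,1]$ has mean $1/2$, and $y=(1-\lambda)X_0+\lambda X_1$ has net flow $N'$ on $e$. In particular, a step preserves $\mathbb E N_d$ and does not increase $\mathbb E|N_e|$.

Before the routes are added, $X'\le y$ on $e$, unless $e$ is split and $N'=0$. In that case $X_0$ and $X_1$ have net flows $j$ and $\Delta-j$ in opposite directions, so both entries of $y$ are at least $j(\Delta-j)/\Delta$. This is at least 1 unless $\min\{j,\Delta-j\}\le1$. As the runs have length at least 2, this exception forces $\chi$ to change at one of the pairs $(n_1,n_1+1)$, $(n_2-2,n_2-1)$, $(n_2-1,n_2)$. Its probability is thus at most $3/k$, and the excess is at most 1. Including the routes, and using $\mathbb E\Delta\le2\,\mathbb E|N_{e'}(X)|$ on each edge $e'$, we get
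$$\mathbb E X'_d\le\mathbb E X_d+\frac3k+\frac2k\sum_{\text{free }Q\ni e}\ \sum_{e'\in\partial Q}\mathbb E|N_{e'}(X)|. \tag{6}$$

*Variance.* Let $u(X)$ be the potential of $N(X)-\mathbb E N(X)$, and let $\sigma^2$ be the largest value of $\mathbb E\,u(X)^2$ over the faces. Since $g=u(X_1)-u(X_0)$,
$$u(X')=\frac{u(X_0)+u(X_1)}2+\Big(h\circ g-\frac g2\Big).$$
By (5), the last term has conditional mean zero and absolute value at most $k/2$. So one step replaces $\sigma^2$ by at most $\sigma^2/2+k^2/4$, and three steps turn $\sigma\le2k$ into $\sigma\le k$.

Choose $n$ with $\sigma\le2^{n+1}K$, and perform three steps for each of $k=2^nK,\dots,2K,K$. At the end $\sigma\le K$, so every net flow has variance at most $4K^2$. The sum of $1/k$ over all steps is at most $6/K$, and (6) gives the remaining bound. ♦

### Proof of Theorem 2

Assume $\varepsilon\le1$. Choose integers $K\ge90/\varepsilon$ and $M\ge24K^2/\varepsilon$, and put $\eta=\varepsilon/(3(2K+2+b^3))$. Take $\beta$ from Lemma 1, and take $r$ from Lemma 2 with parameters $\beta M$ and $\eta$.

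Let $x\in P_r(G)$, write $\nu_e=\nu_e(x)$, and call an edge *heavy* if $|x|_e>M$. Fix an outcome $Z_0$ of Lemma 1, and let $Z$ consist of $Z_0$ and the heavy edges. A bond of $\Gamma/Z$ has at most $\beta$ links, none of them heavy. By (1), the imbalance of the required arcs across it is at most $\beta M$. The restriction of $x$ lies in $P_r(G/Z)$, so Lemma 2 gives a random semitour of $G/Z$ with mean $x+\eta\mathbf 1$ on $E\setminus Z$.

Extend each outcome to $G$ by (F2). The mean net flow differs from $N(x)$ by a circulation on $Z$, which we correct by adding a random integer circulation on $Z$. Add also one unit in both directions on $Z^+\setminus Z$. The resulting $X$ uses $Z^+$, has mean net flow $N(x)$, and satisfies $\mathbb E|N_e(X)|\le|x|_e+2\eta$ outside $Z$. Apply Lemma 3. Since $2\eta b^3\le1$, each dart of an edge $e\notin Z$ satisfies
$$\mathbb E X^*_d\le x_d+\eta+[e\in Z^+]+30(1+\nu_e)/K,$$
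where brackets denote an indicator.

On each edge of $Z$, replace $X^*$ by the smallest nonzero vector in $\mathbb Z_+^2$ with the same net flow $N$. It remains a semitour, and now $X_d^*=N_d^++[N_d=0]$ there. The deviation $\xi=N_d-N_d(x)$ has $\mathbb E\xi^2\le4K^2$, so
$$\mathbb E X^*_d\le N_d(x)^++2K+1\le x_d+2K+1. \tag{7}$$

Heavy edges need a better bound. If both entries of $x$ are at least $M/4\ge2K+1$, the first inequality in (7) gives $\mathbb E X_d^*\le x_d$. Otherwise one dart has $N_d(x)\ge M/2$. Then
$$X^*_{\bar d}=N_d^-+[N_d=0]\le|\xi|\,[\,|\xi|\ge M/2\,]\le2\xi^2/M,\qquad X_d^*=N_d+X^*_{\bar d}.$$
Thus $\mathbb E X^*\le x+8K^2/M$ on both darts.

Now average over $Z_0$. An edge $e$ lies in $Z_0$ with probability at most $\eta$. It lies in $Z^+\setminus Z$ only if some edge in the sum defining $\nu_e$ is in $Z_0$ or is heavy, which has probability at most $b^3\eta+\nu_e/M$. Altogether,
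$$\mathbb E X^*_d\le x_d+(2K+2+b^3)\eta+\frac{8K^2+\nu_e}{M}+\frac{30(1+\nu_e)}K\le x_d+\varepsilon(1+\nu_e).$$
The theorem follows from (F1). ♦

## 4 Lower bounds and an approximation scheme

Let $c\ge0$ be the dart costs, and put $w_e=c_d+c_{\bar d}$ and $\tau=\tau(c)$. For a planar instance, Theorem 1 shows that minimizing over $P_r(G)$ underestimates $\tau$ by at most $\varepsilon\,w(E)$, however asymmetric the costs are. We now turn this into a relative error.

Throughout this section, each required arc is assumed to cost at least as much as its route traversed in the same direction. Let $L$ be the optimal tour cost, that is, $\tau$ plus the cost of $A$. For fixed $\alpha\ge1$ we consider three classes:

- **(A)** planar instances with $c_{\bar d}\le\alpha c_d$ for every dart $d$;
- **(B)** planar instances with $w(E)\le\alpha L$;
- **(C)** SCP instances on a rectangular unit grid whose required arcs join vertices at distance at most $\alpha$, with shortest paths as routes.

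Class (C) contains the grid instances of [2], and it is $b$-local for some $b=b(\alpha)$.

**Note 2** Class (A) contains the DGRP, and hence the ATSP, on planar digraphs in which every arc $(u,v)$ has a return path of cost at most $\alpha c_{uv}$. It suffices to give each arc a reverse dart of cost $\alpha c_{uv}$, which changes no distance. The class also contains the SCP on a planar mixed graph in which no required arc costs less than the distance between its ends. Here we add, next to each required arc, an edge whose cost is that distance.

### 4.1 Reduction of the graph

The following lemma extends Klein's subset spanner [14] to costs of bounded asymmetry.

**Lemma 4** *For every $\kappa$ and $\delta>0$ there is a $C$ with this property. Let $(V,E)$ be planar, with $w_e\le\kappa c_d$ for both darts of every edge, and let $T$ be a tree in it. There is a connected subgraph $H\supseteq T$ with $w(H)\le C\,w(T)$ in which the $c$-distances between vertices of $T$ grow by a factor at most $1+\delta$.*

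**Proof:** *Length* refers to $w$ and *cost* to $c$, so the cost of a path is between $1/\kappa$ and 1 times its length.

We use Klein's strip decomposition [14] with parameter 1. It cuts the graph, along $T$ and further paths, into regions called *strips*, of total boundary length $O(w(T))$. The boundary of a strip consists of a shortest path and a path whose proper subpaths are at most twice as long as the distance between their ends in the strip. Deleting one edge from the latter, we cover the boundary vertices by three *straight* paths, meaning that all their subpaths have this property.

Put all boundaries in $H$. A path between vertices of $T$ splits into pieces that join two boundary vertices within one strip. So fix a strip with boundary length $\Lambda$, and let $\pi(p,q)$ be the least cost from $p$ to $q$ in it. Let $\gamma=2^{-s}$ be small. For straight paths $R,R'$, we approximate $\pi(p,q)$ for all vertices $p\in R$, $q\in R'$ with relative error $O(\kappa\gamma)$, by adding paths of total length $O_{\kappa,\gamma}(\Lambda)$. This will prove the lemma.

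*Case $R=R'$.* View $R$ as a real interval, with costs spread evenly along the edges. We treat $p<q$, the other direction being analogous. Then $(q-p)/(2\kappa)\le\pi(p,q)\le q-p$.

Take two dyadic grids whose largest cells have length $6\Lambda$ and whose origins differ by $2\Lambda$. At each level their division points are at least a third of a cell apart, so $[p,q]$ lies in a cell of length at most $6(q-p)$. Refine them until the cells are shorter than $\gamma$ times the least positive edge length. For a cell $I$, let $\pi(I)$ be the least cost from the left end of $I\cap R$ to its right end, or zero if $I$ misses $R$.

First process the cells from small to large. Let $\sigma(I)$ be the cost of $I\cap R$ along $R$ for a smallest cell, and otherwise the sum of the values $\ell$ of its two halves. If $\sigma(I)>\pi(I)+\gamma|I|$, add a cheapest path across $I$ and set $\ell(I)=\pi(I)$. Otherwise set $\ell(I)=\sigma(I)$. Now $H$ crosses every cell at cost at most $\pi(I)+\gamma|I|$. In each grid the differences $\sigma-\ell$ sum to at most $\Lambda$, so the cells that received a path have total length at most $\Lambda/\gamma$.

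Next, for each cell $I$ at least $s$ levels above the bottom, consider its $2^s$ subcells $I'$ and the defect $\sum\pi(I')-\pi(I)\ge0$. The defects telescope to at most $s\Lambda$ in each grid. If the defect exceeds $\gamma|I|$, add cheapest paths between all pairs of ends of the intervals $I'\cap R$. These cells have total length at most $s\Lambda/\gamma$ per grid. Every path added for a cell $I$ has length at most $\kappa|I|$, so the length bound holds.

Given $p<q$, take a cell $I$ as above and move $p,q$ to ends of subcells, each by at most $\gamma|I|$. If the defect of $I$ is large, a cheapest path between the new points is in $H$. Otherwise, by the triangle inequality, the values $\pi(I')$ between them sum to at most their distance plus $\gamma|I|$. In both cases the total error is $O(\gamma|I|)=O(\kappa\gamma)\pi(p,q)$.

*Case $R\ne R'$.* Let $\rho(p)$ be the least length from $p$ to $R'$ in the strip. Walk along $R$, marking the first vertex and then each vertex $p$ that is more than $\gamma\rho(p)$ beyond the last marked one. The values $\rho$ of the marked vertices sum to at most $\Lambda+\Lambda/\gamma$.

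For a marked $p$, the vertices of $R'$ within length $\rho(p)/\gamma$ of $p$ lie on a subpath of length at most $4\rho(p)/\gamma$. Choose $O(\gamma^{-2})$ of them so that each of the others is within $\gamma\rho(p)$ of a chosen one along $R'$. Add cheapest paths from $p$ to the chosen vertices. Each has length at most $\kappa\rho(p)/\gamma$, so the length bound holds again.

Since $\rho(p)\le\kappa\pi(p,q)$, we may move any $p$ to a marked vertex with relative error $O(\kappa\gamma)$. If $q$ is within length $\rho(p)/\gamma$, travel through a chosen vertex near $q$. Otherwise go to a chosen vertex within length $2\rho(p)$ of $p$, and continue by the first case. The detour costs $O(\rho(p))=O(\kappa\gamma)\pi(p,q)$. ♦

In classes (A) and (C), take $\kappa=1+\alpha$ and a 2-approximate Steiner tree $T$ on $V_R$, so that $w(T)\le2\kappa L$. Apply Lemma 4 and add the required edges and the routes, whose total length is at most $\kappa L$. In class (B), keep the whole graph.

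In each case we obtain an instance $H$ with $w(H)\le CL$, where $C=C(\alpha,\delta)$. Distances between required vertices grow by a factor at most $1+\delta$, so its optimum satisfies $\tau\le\tau_H\le(1+\delta)\tau$. In class (C) we have $w_e=2$ and $\sum_e\nu_e(x)\le2b^2\,c\cdot x$, while $\nu=0$ in the other classes. If $r$ is taken from Theorem 2 with error $\theta$, every $x\in P_r(H)$ therefore yields a random semitour $X^*$ with
$$\tau\le\mathbb E\,c\cdot X^*\le c\cdot x+\theta\,(CL+4b^2\,c\cdot x). \tag{8}$$

### 4.2 Configuration inequalities

Let $E_R=\emptyset$. The *transformed graph* is the complete digraph on $V_R$, with shortest-path costs and the same required arcs. A *configuration inequality with $q$ nodes* is a valid inequality for it whose coefficients depend only on the parts containing the tail and the head, in some partition of $V_R$ into $q$ parts, and vanish within the parts.

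**Theorem 3** *For every $\alpha$ and $\varepsilon>0$ there is a $q$ with this property. For each instance in (A), (B) or (C) with $E_R=\emptyset$, the linear program on the transformed graph given by nonnegativity, the symmetry equations and the configuration inequalities with at most $q$ nodes has value at least $\tau-\varepsilon L$.*

**Proof:** Assume $\varepsilon\le1$. Take $\delta=\varepsilon/2$, $\theta=\varepsilon/(2C+16b^2)$ and $q=r+1$. Let $\hat x$ be an optimal solution, of value $z\le\tau$. Sending each $\hat x_{uv}$ along a cheapest path of $H$ gives a vector $x$ satisfying (1), with $c\cdot x\le(1+\delta)z$.

Let $a\ge0$ be supported on a set $F$ of at most $r$ edges of $H$. The $a$-distance between two vertices depends only on their components after $F$ is deleted from the edges of $H$, and there are at most $r+1$ components. These distances define a configuration inequality, so
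$$a\cdot x\ge\sum_{u,v}\operatorname{dist}_a(u,v)\,\hat x_{uv}\ge\tau_H(a).$$
By Note 1, $x\in P_r(H)$. Now (8) gives $\tau\le z+\delta L+\theta(C+8b^2)L=z+\varepsilon L$. ♦

### 4.3 The overall algorithm

**Theorem 4** *For fixed $\alpha$ and $\varepsilon>0$, a randomized algorithm finds a tour of expected cost at most $(1+\varepsilon)L$, in expected polynomial time, for each instance in (A), (B) or (C) with rational costs and with the required arcs listed individually.*

**Proof:** By (8), with $\delta$ and $\theta$ small, it suffices to carry out the constructions efficiently. Put $U=|A|+|E|$. The argument of Step 1 in Lemma 2 shows that minimal semitours have entries at most $U$.

1. Construct $H$. This takes polynomial time if $w(T)$ is polynomially bounded relative to the least positive edge length. In class (A), we ensure this by adding $\delta w(T)/(4\kappa|E|U)$ to every dart cost, which raises $\tau$ by at most $\delta L$.

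2. Minimize $c\cdot x$ over $P_r(H)$, with $x\le U\mathbf 1$. Each shrunk polyhedron is the convex hull of at most $4^r$ flow polyhedra with a common recession cone, one for each set of darts whose use guarantees (2) and (3). Balas's formulation for such unions [4] gives a linear program of polynomial size.

3. Sample $Z_0$. The set $D$ can be obtained by the layering argument of [8]. Delete every $i$-th breadth-first layer of $J$, from a random offset, and take a chordal completion of the rest with treewidth at most $3i$. Its breadth-first layers have smaller treewidth, and each component beyond a layer is attached to a clique of that layer. Delete every $3i^2$-th layer, again from a random offset, and recurse within the layers. Hanging each component below its clique gives an elimination forest of bounded height. Each node is deleted with probability at most $2/i$.

4. Decompose $x+\eta\mathbf 1$ on $H/Z$. Dynamic programming over the signatures of Lemma 2, treating series networks one child at a time, optimizes any linear function over the semitours with entries at most $2\beta M$. The equivalence of optimization and separation [12] then yields a convex combination of them that is dominated by $x+\eta\mathbf 1$. The remainder is a circulation. It, and the correcting circulation on $Z$, can be rounded to adjacent integers without changing their means.

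5. Mix. All entries are polynomially bounded, so Lemma 3 needs $O(\log U)$ steps. Each step uses two independent samples from the previous one, so polynomially many samples suffice.

Finally, reset the edges of $Z$ as in the proof of Theorem 2 and take an Euler tour of the component containing $V_R$. ♦

## 5 Conclusions

We have shown that, on planar two-way networks whose required arcs run along edges, inequalities with bounded support describe the routing polyhedron to any prescribed accuracy in each coordinate. For planar instances with bounded asymmetry, and for unit grids with short required arcs, this gives lower bounds and tours within any fixed relative error of the optimal tour cost, provided required arcs cost at least as much as their routes.

The values of $r$ produced by the proof are far too large for computation, and the result uses all inequalities of that size, not only the families separated in [2]. Our arguments do not give an approximation scheme for planar digraphs with unrestricted asymmetry, and they do not cover long crossing arcs such as those of drayage instances. It would be interesting to know how small $r$ can be, and how much of the approximation the known families already achieve.
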